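# Envy-Free Pricing with General Supply Constraints for Arbitrary Valuations of Bounded Set Size

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller chooses what to produce, subject to an independence system, and posts item prices at which every consumer receives a favorite bundle. The goal is to maximize revenue. Im, Lu and Wang reduced this problem to weight maximization for unit-demand consumers, and asked for an extension to single-minded consumers. We give a reduction for all monotone valuations that depend on at most $k$ types of items. Suppose we have an $\alpha$-approximation oracle for the maximum weight collection of bundles that can be produced together, and let $\kappa$ be the correlation gap of that packing problem. We obtain the following results, in which all algorithms are randomized. 1) An $O(\alpha^2\kappa k^3)$-approximation for single-minded consumers and an $O(\alpha^2\kappa k^6 2^k)$-approximation for arbitrary valuations. 2) Ratios $O(\ell k^2)$ and $O(\ell k^5 2^k)$, respectively, under $\ell$ matroid constraints. 3) An oracle lower bound showing that, for $n$ consumers, $k=2$ and $\alpha=4$, the best possible ratio is $\Theta(\min\{\kappa,\log n\})$. 4) NP-hardness of approximation within $\Omega(2^k/k)$ for arbitrary valuations, even with unlimited supply.

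**Keywords** envy-free pricing, approximation, correlation gap, matroid

## 1 Introduction

A seller who manufactures to order must decide on quantities and prices together. Her resources limit the quantities. The prices should be envy-free [2], meaning that each consumer can be given a bundle that he likes best at those prices.

Im, Lu and Wang [1] modeled the resources by an arbitrary independence system, accessed through an $\alpha$-approximation oracle for weight maximization. For unit-demand consumers who are interested in at most $k$ types of items each, they obtained an $O(\alpha k)$-approximation. This ratio does not grow with the market. They closed by asking whether general supply constraints can also be handled for single-minded consumers.

Their approach meets two obstacles when items are complements. First, it uses the fact that additional consumers never lower the envy-free revenue, which fails beyond unit demand [3]. Second, it reduces to a market whose revenue is a sum of functions of single quantities, whereas a consumer who wants a bundle ties several quantities together. Comparing with the optimal welfare avoids the second obstacle, but loses a factor of $\log n$ even with one type of item.

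This paper answers the question for bounded set size, both for single-minded consumers (SM) and for arbitrary valuations (AV). The answer involves a parameter that plays no role for unit demand. This is the *correlation gap* $\kappa$ of the constraint [4-6], the factor lost when a random feasible collection of bundles is replaced by an independent sample with the same marginals.

*Our Results.* For every independence system, we reduce envy-free pricing to weight maximization over bundles, with a loss that depends only on $\alpha$, $\kappa$ and $k$ (Theorem 4). For fixed $k$, this gives a constant approximation for arbitrary valuations under any fixed number of matroid and linear constraints (Corollary 1). For matroids, a greedy algorithm improves the dependence on $k$ (Theorem 5).

Both $\kappa$ and $2^k$ are needed. For single-minded consumers who want pairs of items, any reduction to a 4-approximation oracle that makes polynomially many queries loses $\Omega(\min\{\kappa,\log n\})$. This holds even if the oracle accepts every monotone submodular objective (Theorem 6). Hence the $O(\alpha k)$ bound of [1] does not extend to single-minded consumers, whatever function of $k$ is allowed. For arbitrary valuations, an $\Omega(2^k/k)$ loss is NP-hard to avoid (Theorem 7).

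**Table 1.** Approximation Ratios for Set Size at Most $k$

| | Unit demand | SM | AV |
|---|---|---|---|
| Any independence system | $O(\alpha k)$ [1] | $O(\alpha^2\kappa k^3)^*$ | $O(\alpha^2\kappa k^62^k)^*$ |
| $\ell$ matroids | $O(\ell k)$ [1] | $O(\ell k^2)^*$ | $O(\ell k^52^k)^*$ |
| Oracle lower bound ($k=2$, $\alpha=4$) | | $\Omega(\min\{\kappa,\log n\})^*$ | $\Omega(\min\{\kappa,\log n\})^*$ |
| NP-hardness ($\alpha=\kappa=1$) | | | $\Omega(2^k/k)^*$ |

Note: Results of this paper are marked $*$.

The proof has three steps. We first show that any solution which ignores some consumers can be made envy-free for all of them, at a loss of $O(k)$ and with no extra production. We then reduce to *anchored pricing*, in which a bundle pays for only one of its items. Finally, we solve a relaxation of anchored pricing, sample bundles independently, and call the oracle on the sample. Sampling destroys the agreement on prices among the bundles that share an item. The main point is that the *items* produced for the oracle's answer can be reassigned to bundles that do agree.

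*Related Works.* With unlimited supply, Balcan and Blum [7] gave an $O(k)$-approximation for SM, and Balcan, Blum and Mansour [8] gave a logarithmic approximation for general valuations. With a fixed supply of at most $u_{\max}$ copies of each item, the method of Cheung and Swamy [9] gives $O(k\log u_{\max})$ for SM. Friggstad and Mahboub [10] obtained ratio 8 for $k=2$ and $O(k^2)$ in general, but without envy-freeness. Elbassioni, Fouz and Swamy [11] also drop envy-freeness, and treat general valuations against the welfare benchmark. Feldman, Gravin and Lucier [3] showed that envy-free outcomes can be polynomially far from that benchmark.

We use several known ideas: random marking of items [1, 7], reserve prices [2], dual variables as prices [9], rounding of assignments by the local lemma [12], rounding with alteration [13], and approximate separation [14]. The lower bounds use a hidden feasible set, as in [15], and budgets on many scales, as in [16, 17].

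## 2 Preliminaries

### 2.1 Envy-Free Pricing

There are $n$ consumers and $m$ types of items. Consumer $i$ has a monotone valuation $v_i$ on subsets of $[m]$. It satisfies $v_i(\varnothing)=0$ and $v_i(T)=v_i(T\cap S_i)$, where $1\le |S_i|\le k$. In AV, $v_i$ is given as a table over the subsets of $S_i$. In SM, all proper subsets of $S_i$ have value zero, and only $S_i$ and $v_i(S_i)$ are given.

Prices lie in $[0,\infty]$, and $p(T)=\sum_{j\in T}p_j$. A bundle $T\subseteq S_i$ is *demanded* by $i$ if it maximizes $v_i(T)-p(T)$.

**Definition 1.** *A rationed solution consists of prices $p$, a set $X$ of consumers, and a demanded bundle $T_i$ for each $i\in X$. Its revenue is $\sum_{i\in X}p(T_i)$. It is envy-free if $X=[n]$.*

The *usage* of a collection of bundles is the vector that counts, for each item, the bundles containing it.

### 2.2 Supply Constraints

The supply constraint is a nonempty downward closed set $\mathcal I\subseteq\mathbb Z_{\ge0}^m$, that is, an independence system on interchangeable copies of the items. Let OPT be the largest revenue of an envy-free solution with usage in $\mathcal I$. Our pricing algorithms run in expected polynomial time and always return such a solution. Ratios refer to expected revenue.

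**Definition 2** (Bids). *A bid is a pair $a=(i,B_a)$ with $\varnothing\ne B_a\subseteq S_i$ whose value*
$$b_a=\min_{j\in B_a}\big(v_i(B_a)-v_i(B_a\setminus\{j\})\big)$$
*is positive. A set of bids is feasible if its usage is in $\mathcal I$, where bids of the same consumer are counted separately.*

Let $\mathcal B$ be the set of bids and $\mathcal F$ the family of feasible sets. A single-minded consumer with positive value has just the bid $(i,S_i)$, of value $v_i(S_i)$. The bids of a unit-demand consumer are single items.

*Approximation Oracle.* Given nonnegative weights on $\mathcal B$, the oracle returns a feasible set with at least $1/\alpha$ of the maximum weight. For SM this is welfare maximization. The oracle identifies the bids that are feasible alone, so we may assume that there is one and that $\alpha\le|\mathcal B|$.

**Definition 3** (Correlation Gap). *Let $R(x)$ contain each bid $a$ independently with probability $x_a$. The correlation gap is the least $\kappa$ such that*
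$$\mathbb E\Big[\max_{W\in\mathcal F,\ W\subseteq R(x)}w(W)\Big]\ \ge\ \frac{w\cdot x}{\kappa}$$
*for all $w\ge0$ and all $x$ in the convex hull of the indicator vectors of $\mathcal F$.*

A *matroid constraint* is a matroid on arbitrarily many interchangeable copies of each item, or equivalently an integer polymatroid. It is given by a membership oracle. Under $\ell$ such constraints, $\mathcal F$ is $\ell k$-extendible [18]:

> (E) If $X\subseteq Y\in\mathcal F$ and $X\cup\{a\}\in\mathcal F$, then $Y\cup\{a\}$ becomes feasible after deleting at most $\ell k$ bids of $Y\setminus X$.

To see this, give each bid its own copies. In each matroid, extend the copies of $X\cup\{a\}$ to a maximal independent subset of the copies of $Y\cup\{a\}$. At most $k$ copies are left out, and we delete their bids.

### 2.3 Walrasian Equilibria

Given reserve prices $r$ and capacities $c\ge0$, let $J=\{j: r_j<\infty,\ c_j>0\}$. Consider the following program, with variables $x_{iT}\ge0$ for $T\subseteq S_i\cap J$:
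$$\max\sum_{i,T}\big(v_i(T)-r(T)\big)x_{iT}\quad\text{s.t.}\quad\sum_Tx_{iT}=1\ \ (i\in[n]),\qquad\sum_{i,\,T\ni j}x_{iT}\le c_j\ \ (j\in J).$$
For SM we keep only $T=\varnothing$ and $T=S_i$. Let $x$ be optimal, and let $y\ge0$ be optimal dual variables of the capacity constraints. Put $p=r+y$ on $J$ and $p=\infty$ elsewhere. We write $\mathrm{WEQ}(r,c)$ for $(p,x)$.

By complementary slackness, $x_{iT}>0$ only if $i$ demands $T$ at $p$, and the *fractional revenue* is
$$\sum_{i,T}x_{iT}\,p(T)=\sum_{i,T}x_{iT}\,r(T)+\sum_{j\in J}y_jc_j.\tag{1}$$

We will round $x$ with the algorithmic local lemma. Given independent variables and a family of bad events, let $\Gamma(C)$ be the set of bad events, other than $C$, that share a variable with the event $C$.

**Theorem 1** ([19]; [20, Theorem 2.2]). *Suppose that numbers $\nu_A\in(0,1)$ satisfy $\Pr[A]\le\nu_A\prod_{A'\in\Gamma(A)}(1-\nu_{A'})$ for every bad event $A$. Draw all variables, and while some bad event holds, redraw its variables. The expected number of redrawing steps is at most $\sum_A\nu_A/(1-\nu_A)$. Any event $C$ holds at some time during the run with probability at most $\Pr[C]/\prod_{A\in\Gamma(C)}(1-\nu_A)$.*

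## 3 Removing Envy

This section gives a substitute for Lemma 1 of [1] that holds for arbitrary valuations. The difficulty in rounding is that a consumer with positive utility cannot be dropped when a conflict occurs.

**Lemma 1.** *Let $u\in\mathbb Z^m_{\ge0}$ and $(p,x)=\mathrm{WEQ}(r,u/(8k))$. One can find an envy-free solution with prices $p$ and usage at most $u$, whose expected revenue is at least $5/6$ of the fractional revenue.*

*Proof.* Each consumer $i$ draws a bundle $T$ with probability $x_{iT}$, and for each $j\in T$ draws one of the $u_j$ copies uniformly. The expected number of consumers who draw a given copy is at most $1/(8k)$. So for any fixed set $O$ of at most $k$ copies,
$$\sum_{i'}\Pr[i'\text{ draws a copy in }O]\le 1/8.\tag{2}$$

For each pair of consumers, take as a bad event that they share a copy, omitting events of probability zero. Put $\nu_A=2\Pr[A]$. By (2), the values $\nu_A$ of the events involving one consumer sum to at most $1/4$. Hence $\prod_{A'\in\Gamma(A)}(1-\nu_{A'})\ge1/2$, and Theorem 1 applies. We always redraw the first bad event that holds, in a fixed order. At termination, all consumers hold demanded bundles on disjoint copies.

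Condition on the first draw $O$ of consumer $i$. Until another consumer holds a copy in $O$, the run coincides with the run in which $i$ is absent. By Theorem 1 for that run and by (2), this ever happens with probability at most $\frac43\cdot\frac18=\frac16$. Thus $i$ keeps his first draw with probability at least $5/6$, whatever that draw is. □

**Lemma 2.** *Suppose that a rationed solution has prices $q$, revenue $Q$ and usage at most $u$. For $0<\eta\le1$, the fractional revenue of $\mathrm{WEQ}(q/2,\eta u)$ is at least $\eta Q/2$.*

*Proof.* Let $i\in X$ and $x_{iT}>0$. Both $T$ and $T_i$ lie in $J$. Since $T$ is demanded at $p$ and $T_i$ is demanded at $q$,
$$p(T_i)-p(T)\ \ge\ v_i(T_i)-v_i(T)\ \ge\ q(T_i)-q(T).$$
Substituting $p=q/2+y$ and dropping $y(T)\ge0$ gives $q(T)/2+y(T_i)\ge q(T_i)/2$. Average over $T$ and sum over $i\in X$:
$$\sum_{i,T}x_{iT}\,q(T)/2+\sum_{j\in J}y_ju_j\ \ge\ Q/2.$$
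By (1), the fractional revenue is at least $\eta$ times the left side. □

**Theorem 2.** *A rationed solution with revenue $Q$ and usage $u$ can be turned into an envy-free solution with usage at most $u$ and expected revenue at least $Q/(20k)$.*

*Proof.* Apply Lemma 2 with $\eta=1/(8k)$, and then Lemma 1. □

*Remark.* A loss of order $k$ is necessary. Take one copy of each of $k\ge3$ items. One consumer values a nonempty set $T$ at $\max\{1,|T|/2\}$, and another values every nonempty set slightly below $1/2$. No envy-free solution earns more than $3/2$ [3, Appendix A]. The first consumer alone buys all $k$ items at price $1/4$ each.

## 4 Anchored Pricing

We next pass to a problem that has neither envy constraints nor choices between bundles.

**Definition 4** (Anchored Pricing). *A solution is a vector $\pi\in\mathbb R^m_{\ge0}$ together with a set $W\in\mathcal F$. A bid $a\in W$ pays the largest $\pi_j$ such that $j\in B_a$ and $\pi_j\le b_a$, and we call one such item its anchor. It pays zero if no item qualifies. The value of the solution is the total payment, and $A^*$ is the optimal value.*

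**Lemma 3.** *We have $A^*\ge\mathrm{OPT}/k^2$ for AV, and $A^*\ge\mathrm{OPT}/9$ for SM.*

*Proof.* Let $(q,(T_i))$ be an optimal envy-free solution. Items with infinite price are unsold, and get $\pi_j=0$.

For AV, put $\pi_j=q_j/k$ on the other items. Consider a consumer with $q(T_i)>0$, and let $j$ be the most expensive item of $T_i$. Maximize $v_i(B)-\pi_j|B|$ over $B\subseteq T_i$. Since $T_i$ is demanded, every $B\subseteq T_i\setminus\{j\}$ has
$$v_i(B)\le v_i(T_i)-q_j\le v_i(T_i)-\pi_j|T_i|.$$
So some maximizer $B$ contains $j$. Removing any item from a maximizer lowers $v_i$ by at least $\pi_j$. Hence $(i,B)$ is a bid of value at least $\pi_j$, and it pays at least $\pi_j\ge q(T_i)/k^2$. These bids form a feasible set because $B\subseteq T_i$.

For SM, keep the bids of the consumers with $Q_i=q(T_i)>0$. Put $\pi_j=q_j/\varepsilon_j$, where the $\varepsilon_j$ are independent exponential variables of rate 1. Then $1/\max_{j\in S_i}\pi_j$ is exponential of rate $Q_i$. So $\max_{j\in S_i}\pi_j$ lies in $[Q_i/2,Q_i]$ with probability $e^{-1}-e^{-2}>2/9$. In that event the bid pays at least $Q_i/2$. □

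**Lemma 4.** *From an anchored solution $(\pi,W)$ of value $A$, one can find a feasible envy-free solution with expected revenue $\Omega(A/(k^22^k))$ for AV, and $\Omega(A/k)$ for SM.*

*Proof.* Let $u$ be the usage of $W$. Mark each item independently with probability $1/(k+1)$. In any set of at most $k$ items, a specified item is the only marked one with probability at least $\frac1k\big(\frac k{k+1}\big)^k\ge\frac1{ek}$.

*AV.* A marked item $j$ gets price $\pi_j$. Each unmarked item gets price $0$ or $\infty$ by a fair coin. A bid $a=(i,B_a)\in W$ with anchor $j$ *succeeds* if:

- $j$ is the only marked item of $S_i$;
- the other items of $B_a$ have price $0$;
- the items of $S_i\setminus B_a$ have price $\infty$.

This has probability at least $1/(ek2^{k-1})$. In that case $i$ demands $B_a$, by monotonicity and because $v_i(B_a)-v_i(B_a\setminus\{j\})\ge\pi_j$. At most one bid of each consumer succeeds. So the successful bids form a rationed solution with usage at most $u$ and expected revenue at least $A/(ek2^{k-1})$. Apply Theorem 2.

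*SM.* Call $j$ *scarce* if $u_j<8k$. Write $A=A_1+A_2$, where $A_1$ is paid by the bids that contain a scarce item. We compute one solution for each part and return the better one.

For $A_1$, take $\mathrm{WEQ}(0,u/(8k))$. If the bid of $i$ is in $W$ and contains a scarce item, then $x_{iS_i}<1$. So $i$ demands $\varnothing$, which means $y(S_i)\ge v_i(S_i)$. Summing gives $\sum_jy_ju_j\ge A_1$. By (1) and Lemma 1, we earn at least $\frac56A_1/(8k)$ in expectation.

For $A_2$, let $q_j=\infty$ on scarce items. On the other items, let $q_j=\pi_j$ if $j$ is marked and $q_j=0$ if not. Serve the bids of $W$ that have no scarce item and whose anchor is their only marked item. This rationed solution has expected revenue at least $A_2/(ek)$. By Lemma 2, $\mathrm{WEQ}(q/2,u/2)$ retains a quarter of it as fractional revenue, and it sells no scarce item.

To round, let each $i$ draw $S_i$ independently with probability $x_{iS_i}$. Cancel his draw if $x_{iS_i}<1$ and some $j\in S_i$ was drawn by at least $u_j$ other consumers. Such a consumer also demands $\varnothing$, so the result is envy-free. If $j$ was drawn more than $u_j$ times, only consumers with $x_{iS_i}=1$ keep it, and there are at most $u_j/2$ of them. So the usage is at most $u$.

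The number of other consumers who draw $j$ has mean and variance at most $u_j/2$. By Chebyshev's inequality, it reaches $u_j$ with probability at most $2/u_j\le1/(4k)$. Hence each draw survives with probability at least $3/4$. □

Together, the two lemmas give the reduction.

**Theorem 3.** *For any independence system, a $\rho$-approximation for anchored pricing gives an $O(\rho k)$-approximation for SM and an $O(\rho k^42^k)$-approximation for AV.*

## 5 General Supply Constraints

We now give an $O(\alpha^2\kappa k^2)$-approximation for anchored pricing. A *level* is a number $2^{\lfloor\log_2b_a\rfloor}$ with $a\in\mathcal B$, and the index $s$ ranges over the distinct levels.

In the following relaxation, $z_{js}$ indicates that $\pi_j=s$, and $x_{as}$ indicates that bid $a$ pays $s$. All variables are nonnegative, and $x_{as}=0$ for $s>b_a$.
$$\max\ \sum_{a,s}s\,x_{as}$$
subject to
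$$x_{as}\le\sum_{j\in B_a}z_{js},\qquad\sum_sz_{js}\le1,\tag{3}$$
$$\sum_sx_{as}\le\sum_{W\in\mathcal F:\,a\in W}\lambda_W,\qquad\sum_{W\in\mathcal F}\lambda_W\le1.\tag{4}$$

**Lemma 5.** *Using the oracle, one can find in polynomial time a solution of value $\Lambda\ge A^*/(4\alpha)$.*

*Proof.* Let LP be the optimal value. In an optimal anchored solution, move each anchor's price to the level of the least valuable bid that it anchors, and keep the assignment of bids to anchors. This shows that $\mathrm{LP}\ge A^*/2$.

Let $h(w)\ge0$ be the maximum of $\sum_{a,s}(s-w_a)x_{as}$ subject to (3). By duality,
$$\mathrm{LP}=\min\{\mu+h(w):\ w\ge0,\ \mu\ge0,\ \mu\ge w(W)\text{ for all }W\in\mathcal F\}.$$
For a target $t$, run the ellipsoid method on these constraints together with $\mu+h(w)\le t$. The last constraint is separated by linear programming. Test $\mu\ge w(W)$ only for the set $W$ that the oracle returns.

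If a point passes all tests, then $(w,\alpha\mu)$ is dual feasible, so $\mathrm{LP}\le\alpha t$. Otherwise the method proves infeasibility from polynomially many sets $W$, and the relaxation restricted to those sets has value greater than $t$. Start with $t=|\mathcal B|\max_ab_a\ge \mathrm{LP}$, and halve $t$ until the second outcome occurs. This takes polynomially many rounds, since LP is at least the smallest level. At that point $t\ge\mathrm{LP}/(2\alpha)$. □

The algorithm builds three candidates. The first two price each item at its most profitable level. The third reassigns the items produced for the oracle's answer. It draws prices from $z$ mixed with additional probabilities $\theta$, which limit how far the demand for an item is scaled up.

**Algorithm** Alg-General

**Input**: The bids and the oracle.

1. Compute $(x,z,\lambda)$ by Lemma 5. Let $\delta_{js}=\sum_{a:\,j\in B_a}x_{as}$ and $G_j=\max_ss\,\delta_{js}$.
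2. *First candidate.* Draw a set according to $\lambda$, taking $\varnothing$ with the remaining probability. Price each $j$ at a level attaining $G_j$.
3. Independently put each bid $a$ into at most one of the sets $R_s$, choosing $R_s$ with probability $x_{as}$. Call the oracle with weight $s$ on $R_s$ and weight zero on unsampled bids. Let $W_s$ be the part of the answer in $R_s$, and let $W=\bigcup_sW_s$.
4. Let $d_{js}$ be the number of bids of $W_s$ containing $j$. Let $u_j=\sum_sd_{js}$ and $F_j=\max_ss\,d_{js}$.
5. *Second candidate.* Take $W$, and price each $j$ at a level attaining $F_j$.
6. Let $\theta_{js}=\sqrt{F_j/(su_j)}$ if $su_j>F_j$, and $\theta_{js}=0$ otherwise. Let $U_s=\{j:\theta_{js}>0,\ \delta_{js}\ge1\}$.
7. For each $s$, greedily find a coordinatewise maximal vector $(x'_{as})_a$, supported on the bids with $B_a\subseteq U_s$, such that $0\le x'_{as}\le x_{as}$ and $\sum_{a:\,j\in B_a}x'_{as}\le d_{js}$ for all $j$.
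8. Independently for each $j$, set $\pi_j=s$ with probability $(z_{js}+\theta_{js})/5$, and $\pi_j=0$ with the remaining probability. Let $E_{as}$ be the event that some item of $B_a$ has price $s$.
9. *Third candidate.* Select each bid $a$ independently with probability
$$\xi_a=\frac1{48k}\sum_{s:\ E_{as}\text{ holds}}\frac{x'_{as}}{\Pr[E_{as}]}.$$
Discard a selected bid if some item $j$ of it lies in at least $u_j$ other selected bids. Take the remaining bids, with prices $\pi$.

**Output**: The candidate of largest value.

Levels are distinct powers of two, so
$$\sum_s\theta_{js}\le\sum_{t\ge0}2^{-t/2}<4,\qquad d_{js}\le F_j/s\le u_j\theta_{js}^2\quad\text{whenever }\theta_{js}>0.\tag{5}$$
In particular, Step 8 is well defined. The square roots may be rounded up to rationals by at most ten percent without affecting the analysis.

Put $G=\sum_jG_j$, $F=\sum_jF_j$ and $\Lambda'=\sum_{a,s}s\,x'_{as}$.

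**Lemma 6.** *All three candidates are feasible. Their expected values are at least $G/k$, $\mathbb E[F]/k$ and $\mathbb E[\Lambda']/(96k)$, respectively.*

*Proof.* The first two are feasible by construction. A bid pays at least $1/k$ of the sum of those prices in its bundle that do not exceed its value. Bid $a$ belongs to the first candidate with probability at least $x_{as}$, for every $s$. Summing over the items gives $G/k$. The same count gives $F/k$ for the second candidate.

The third candidate has usage at most $u$. Since $u$ is the usage of $W$ and $\mathcal I$ is downward closed, it is feasible. Condition on Steps 1-7. By (3), for every $j\in B_a$,
$$\Pr[E_{as}]\ \ge\ 1-\exp\Big(-\frac15\sum_{j'\in B_a}(z_{j's}+\theta_{j's})\Big)\ \ge\ \frac{\max\{x_{as},\theta_{js}\}}6.$$
At most $k$ of the events $E_{as}$ hold for a given $a$, so $\xi_a\le1/8$. Moreover, for every outcome of $\pi$, (5) gives
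$$\sum_{a:\,j\in B_a}\xi_a\ \le\ \frac1{8k}\sum_{s:\,\theta_{js}>0}\frac{d_{js}}{\theta_{js}}\ \le\ \frac{u_j}{8k}\sum_s\theta_{js}\ \le\ \frac{u_j}{2k}.$$
Every item of a selected bid has $u_j\ge1$. By Markov's inequality and a union bound over its items, the bid is discarded with probability at most $1/2$.

A surviving bid pays at least $s$ whenever $E_{as}$ holds and $x'_{as}>0$. Given $\pi$, the expected payment of $a$ is therefore at least
$$\frac1{96k}\sum_{s:\ E_{as}\text{ holds}}\frac{s\,x'_{as}}{\Pr[E_{as}]}.$$
Averaging over $\pi$ and summing over $a$ gives $\Lambda'/(96k)$. □

The next lemma shows that the three candidates account for all the weight that the oracle returns, however it chooses its answer from the sample.

**Lemma 7.** $\ \mathbb E\big[\sum_ss|W_s|\big]\le3\,\mathbb E[F]+4G+(k+2)\,\mathbb E[\Lambda']$.

*Proof.* Every bid of $W_s$ is of at least one of the following kinds.

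*1) It contains an item with $\delta_{js}<1$.* Let $r_{js}$ be the number of bids of $R_s$ containing $j$. Then $d_{js}\le\mathbf 1[d_{js}\ge1]+\binom{r_{js}}2$. The levels with $d_{js}\ge1$ are each at most $F_j$, so they sum to at most $2F_j$. By independence, $\mathbb E\binom{r_{js}}2\le\delta_{js}^2/2$. Since $\delta_{js}\le G_j/s$,
$$\sum_{s:\,\delta_{js}<1}s\,\delta_{js}^2\ \le\ \sum_{s\le G_j}s+\sum_{s>G_j}\frac{G_j^2}s\ \le\ 4G_j.$$
So these bids have expected total weight at most $2\,\mathbb E[F]+2G$.

*2) It contains an item with $\theta_{js}=0$.* Then $s\le F_j/u_j$. Only $u_j$ bids of $W$ contain $j$, so these bids have total weight at most $F$.

*3) Its bundle lies in $U_s$.* For a set $U$ of items, let $r_s(U)$ be the number of bids of $R_s$ with $B_a\subseteq U$, and let $x_s(U)=\sum_{a:\,B_a\subseteq U}x_{as}$. The set $V_s=\{j:\delta_{js}\ge1\}$ does not depend on the sample. Define
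$$\Delta_s=\max_{U\subseteq V_s}\big(r_s(U)-2x_s(U)\big).$$
For each fixed $U$, we have $\mathbb E[e^{r_s(U)}]\le e^{(e-1)x_s(U)}$. Hence $\mathbb E[e^{\Delta_s}]\le2^{|V_s|}$, and Jensen's inequality gives $\mathbb E[\Delta_s]\le|V_s|$. Since $j\in V_s$ implies $s\le G_j$,
$$\sum_ss\,\mathbb E[\Delta_s]\le\sum_j\sum_{s\le G_j}s\le2G.\tag{6}$$

Call $j\in U_s$ *tight* if its constraint in Step 7 holds with equality. The number of bids of $W_s$ that contain a tight item is at most
$$\sum_{j\text{ tight}}d_{js}\le k\sum_ax'_{as}.$$
Let $U'\subseteq V_s$ be the set of items of $U_s$ that are not tight. By maximality, $x'_{as}=x_{as}$ whenever $B_a\subseteq U'$. So the number of bids of $W_s$ inside $U'$ is at most
$$r_s(U')\le2x_s(U')+\Delta_s\le2\sum_ax'_{as}+\Delta_s.$$
Multiply by $s$, sum over the levels, and use (6). The bids of this kind have expected total weight at most $(k+2)\,\mathbb E[\Lambda']+2G$.

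Adding the three bounds proves the lemma. □

**Theorem 4.** *Suppose that $|S_i|\le k$ for all $i$, that the feasible sets of bids have correlation gap $\kappa$, and that an $\alpha$-approximation oracle for them is given. Then there is a randomized $O(\alpha^2\kappa k^3)$-approximation for SM and a randomized $O(\alpha^2\kappa k^62^k)$-approximation for AV. The algorithm need not know $\alpha$ or $\kappa$.*

*Proof.* Let $\bar x_a=\sum_sx_{as}$. By (4) and downward closure, $\bar x$ lies in the convex hull of $\mathcal F$. The set $R=\bigcup_sR_s$ is distributed as $R(\bar x)$. Given $R$, the expected level of $a\in R$ is $w_a=\sum_ss\,x_{as}/\bar x_a$; put $w_a=0$ if $\bar x_a=0$.

For each $R$, fix a feasible subset of maximum $w$-weight. By Definition 3, the expected sum of its levels is at least $w\cdot\bar x/\kappa=\Lambda/\kappa$. The oracle's answer therefore satisfies $\mathbb E[\sum_ss|W_s|]\ge\Lambda/(\alpha\kappa)$.

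Let ALG be the expected value of the output of Alg-General. By Lemmas 5-7,
$$\frac{A^*}{4\alpha^2\kappa}\ \le\ \frac{\Lambda}{\alpha\kappa}\ \le\ \big(7k+96k(k+2)\big)\,\mathrm{ALG}.$$
Now apply Theorem 3. □

*Remark.* Anchored pricing also has an $\alpha(1+\ln|\mathcal B|)$-approximation. Call the oracle with weights $b_a$, and give all items the best common price. If this earns $A$, then the $t$-th largest value in the answer is at most $A/t$, which proves the claim. For constant $\alpha$ and $k$, the better of the two algorithms has ratio $O(\min\{\kappa,\log n\})$.

**Corollary 1.** *For fixed $k$, $\ell$ and $K$, AV has a randomized constant approximation under $\ell$ matroid constraints and $K$ linear constraints with nonnegative coefficients.*

*Proof.* We may assume $\ell,K\ge1$. By (E), the matroids define an $\ell k$-system on the bids: any two maximal feasible subsets of a set differ in size by a factor of at most $\ell k$. For such a system with $K$ linear constraints, $\alpha=O(\ell k+K)$ is achievable [21]. Without the linear constraints, its correlation gap is at most $g=\ell k+1$ [5].

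It remains to bound $\kappa$. Scale each linear constraint to have right side 1, and let $\sigma_a$ be the total consumption of bid $a$ over the $K$ constraints. For $x$ in the convex hull of $\mathcal F$ and $R=R(x)$, we have $\mathbb E[\sigma(R)\mid a\in R]\le2K$. By Markov's inequality, the outcomes with $\sigma(R)>4Kg$ contribute at most $w\cdot x/(2g)$ to $\mathbb E[w(R)]$.

So the other outcomes contribute at least $w\cdot x/(2g)$ to the expected weight of the best subset of $R$ that satisfies the matroids. In those outcomes, first-fit packing splits that subset into $O(Kg)$ feasible parts. Hence $\kappa=O(Kg^2)$. □

## 6 Matroid Constraints

Under matroid constraints, the exchange property (E) allows a direct algorithm. It scans prices downward, and lets an item move to a lower price only when this more than doubles its credit $c_j$.

**Algorithm** Alg-Matroid

**Input**: The bids and $\ell$ matroid constraints.

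1. Set $W=\varnothing$, and $c_j=\pi_j=0$ for all $j$.
2. **For** each bid value $s$ in decreasing order, and **for** each item $j$:
   - Find a maximal set $X$ of bids $a\notin W$, with $j\in B_a$ and $b_a\ge s$, such that $W\cup X$ is feasible.
   - **If** $s|X|>c_j$, add $X$ to $W$, add $s|X|$ to $c_j$, and set $\pi_j=s$.

**Output**: $(\pi,W)$.

**Theorem 5.** *Under $\ell\ge1$ matroid constraints, when $|S_i|\le k$ for all $i$, there is a randomized $O(\ell k^2)$-approximation for SM and a randomized $O(\ell k^52^k)$-approximation for AV.*

*Proof.* By Theorem 3, it suffices to show that Alg-Matroid is a $4\ell k$-approximation for anchored pricing. Let $C=\sum_jc_j$ at termination. The last set added for $j$ pays at least $c_j/2$, and the added sets are disjoint. So the output has value at least $C/2$.

Let $O_j$ be the set of bids anchored at $j$ in an optimal solution. For nonempty $O_j$, let $s_j$ be the least value in it. Then $A^*\le\sum_js_j|O_j|$. We maintain a set $O\subseteq\bigcup_jO_j$, disjoint from $W$, with $W\cup O$ feasible. Initially $O=\bigcup_jO_j$. By (E), each bid that enters $W$ removes at most $\ell k$ bids from $O$.

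A bid of $O_j$ that is removed before the step $(s_j,j)$ is removed by a bid entering at a price of at least $s_j$. The entry prices of all bids sum to $C$. So these bids contribute at most $\ell kC$ to $\sum_js_j|O_j|$.

Now consider the set $X$ found at the step $(s_j,j)$. Adding $X$ would remove at most $\ell k|X|$ bids from $O$, and a surviving bid of $O\cap O_j$ would contradict the maximality of $X$. So $|O\cap O_j|\le\ell k|X|$. After the step we have $c_j\ge s_j|X|$, whether or not $X$ is added. These bids therefore also contribute at most $\ell kC$, and $A^*\le2\ell kC$. □

## 7 Lower Bounds

### 7.1 The Correlation Gap

We allow the algorithm a much stronger oracle than Theorem 4 uses. A *submodular oracle* receives any nonnegative monotone submodular function on the set of all consumers and all copies of items, with $n$ copies of each type. It returns a feasible set of copies, and a set of consumers whom these copies can serve, that together maximize the function within a factor $\alpha$.

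Additive functions give the oracle of Subsection 2.2. Weighted matroid rank functions give the oracles of [1] that include an extra matroid. The algorithm may also query membership in $\mathcal I$. An infeasible output earns nothing.

**Theorem 6.** *Let $L\ge2$ be an integer, let $t\ge L^62^L$ be a multiple of $L$, and let $n=tL^2(2^L-1)$. There is a distribution over SM instances with $n$ consumers, $k=2$ and $\kappa\le L$, each with a 4-approximate submodular oracle, that has the following property. Every instance has $\mathrm{OPT}\ge tL^2$, but every algorithm making at most $e^{\sqrt n/4}$ queries has expected revenue at most $5tL$.*

The smallest $t$ gives $L=\Theta(\log n)$, so this matches the remark after Theorem 4.

*Proof.* The market consists of $t$ disjoint gadgets. A gadget has $L$ *left* items, numbered $0,\dots,L-1$, and $L$ *classes* of $L$ *right* items each, with the classes numbered in the same way. For each left item $f$ and each right item $j$ in class $g$, put $\sigma=(f+g)\bmod L$. Create a group of $2^\sigma$ consumers who want $\{f,j\}$ and value it at $2^{-\sigma}$.

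The constraint restricts only the set $U$ of right items that are produced in positive quantity. Let $\mathcal U_0$ consist of the sets with at most one item from each class, together with the sets that meet at most $h=t/L$ gadgets. Let $H$ be the union of one uniformly random class from each gadget. A set $U$ is allowed if $U\in\mathcal U_0$ or $U\subseteq H$.

Choosing one random item from every class serves each consumer with probability $1/L$. So every weighted set of consumers has a feasible subset with $1/L$ of its weight, and $\kappa\le L$.

*Revenue of $H$.* Price the items of $H$ at $0$ and the other right items at $\infty$. In a gadget where $H$ has class $g$, price the left item $f$ at $2^{-((f+g)\bmod L)}$. Serving every consumer whose right item is in $H$ is envy-free and earns $tL^2$.

*Revenue of $\mathcal U_0$.* An item sold to at most one group for each $\sigma$ earns at most $p\sum_{\sigma:\,2^{-\sigma}\ge p}2^\sigma\le2$ at price $p$. This always applies to right items. If $U$ has at most one item from each class, it applies to left items too. At most $2L$ types are then sold in each gadget, so the revenue is at most $4tL$. In general a left item earns at most $2L$, so a gadget earns at most $4L^2$. Hence $h$ gadgets also earn at most $4tL$.

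*One query.* A submodular query induces a nonnegative monotone submodular function $\phi(U)$. This is its value on all copies of the left items and of $U$, together with all consumers whose right item is in $U$. Let $\Phi=\max_{U\in\mathcal U_0}\phi(U)$. The oracle answers with a fixed maximizer over $\mathcal U_0$ if $\phi(H)\le4\Phi$, and with $H$ otherwise. It is thus 4-approximate. We claim that for a fixed query,
$$\Pr[\phi(H)>4\Phi]\le e^{-h/(3L)}.\tag{7}$$

If $\Phi=0$, then $\phi$ vanishes, so assume $\Phi>0$. Let $Z$ maximize $\phi$ among the sets with exactly one item $z_C$ from each class $C$. Put $\mu_C=\phi(Z)-\phi(Z-z_C)$. Submodularity gives $\sum_C\mu_C\le\Phi$. For $j\in C$, submodularity and the choice of $Z$ give
$$\phi(Z+j)-\phi(Z)\le\phi(Z-z_C+j)-\phi(Z-z_C)\le\mu_C.$$

Call the $h$ gadgets with the largest sums of $\mu_C$ *heavy*, and the others *light*. Every class in a light gadget has $\mu_C\le\Phi/h$. The part of $H$ in the heavy gadgets belongs to $\mathcal U_0$. Hence
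$$\phi(H)\ \le\ \Phi+\phi(Z)+\sum_{C\subseteq H,\ C\text{ light}}L\mu_C.$$
The last sum has independent terms in $[0,L\Phi/h]$, one for each light gadget, and its mean is at most $\Phi$. By the Chernoff bound, it exceeds $2\Phi$ with probability at most $e^{-h/(3L)}$. This proves (7).

*The whole run.* The choice of $t$ gives $h/L\ge\sqrt n$. A fixed set outside $\mathcal U_0$ meets more than $h$ gadgets, so it lies in $H$ with probability at most $L^{-h}\le e^{-\sqrt n/3}$.

Fix the algorithm's coins, and run it with all answers computed from $\mathcal U_0$ alone. Its queries and output in this run do not depend on $H$. By a union bound, except with probability $2e^{-\sqrt n/12}$, the real run is identical and its output is either in $\mathcal U_0$ or infeasible. The values of all consumers sum to $tL^3$. So the expected revenue is at most $4tL+2e^{-\sqrt n/12}tL^3\le5tL$. □

### 7.2 The Set Size

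With arbitrary valuations, a sale may require some items to be cheap and others to be expensive. This encodes a conjunction of literals.

**Theorem 7.** *There is a constant $c>0$ such that, for every sufficiently large fixed $k$, AV with $|S_i|\le k$ is NP-hard to approximate within $c\,2^k/k$, even with unlimited supply.*

*Proof.* Chan [22] showed that the maximum number of satisfiable Boolean constraints of arity $k-1$ is NP-hard to approximate within $\Omega(2^k/k)$. Replacing each constraint by one conjunction for each of its satisfying assignments preserves the optimum [23]. So consider $N$ conjunctions, each of at most $k-1$ literals on distinct variables, with optimum $N^*$. A random assignment shows that $N^*\ge2^{1-k}N$.

Let $M=2^k$ and $D=k2^k$. Each variable is an item. For each conjunction $C$ and each $\sigma\in[D]$, add a new item $j_{C\sigma}$ and a group of $M^\sigma$ consumers. They value a bundle at $M^{-\sigma}$ if it contains $j_{C\sigma}$ and all the unnegated variables of $C$, or if it contains a negated variable of $C$. They value all other bundles at zero. For fixed $k$ the instance has polynomial size. We show that $DN^*\le\mathrm{OPT}\le2DN^*$.

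Given an assignment, price true variables at $0$, false variables at $\infty$, and $j_{C\sigma}$ at $M^{-\sigma}$. Every group of a satisfied conjunction can be made to pay 1. So $\mathrm{OPT}\ge DN^*$.

Conversely, fix any prices. Each group pays at most 1. Call $(C,\sigma)$ *exceptional* if some variable of $C$ has its price in $(M^{-\sigma-1},M^{-\sigma}]$. At most $kN$ pairs are exceptional. For each $\sigma$, define an assignment in which a variable is true if and only if its price is at most $M^{-\sigma-1}$.

Suppose that $(C,\sigma)$ is not exceptional and that this assignment violates $C$. If a negated variable of $C$ is true, each consumer of the group can obtain his full value for at most $M^{-\sigma-1}$, so the group pays at most $1/M$. Otherwise all negated variables and some unnegated variable cost more than $M^{-\sigma}$, so the group pays nothing. The revenue is therefore at most
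$$DN^*+kN+DN/M=DN^*+2kN\le2DN^*.\qquad\square$$

## 8 Conclusions

For bounded set size, envy-free pricing under general supply constraints reduces to weight maximization over bundles, for all monotone valuations. When consumers want pairs of items and the oracle is a 4-approximation, the worst-case loss is $\Theta(\min\{\kappa,\log n\})$.

We do not know whether the factor $\alpha^2$ in Theorem 4 can be reduced to $\alpha$. It also remains open whether single-minded consumers admit an $O(k)$-approximation under a matroid constraint, as they do with unlimited supply.

## References

[1] Im S, Lu P Y, Wang Y J. Envy-free pricing with general supply constraints for unit demand consumers. *Journal of Computer Science and Technology*, 2012, 27(4): 702-709.

[2] Guruswami V, Hartline J D, Karlin A R, Kempe D, Kenyon C, McSherry F. On profit-maximizing envy-free pricing. In *Proc. SODA*, 2005.

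[3] Feldman M, Gravin N, Lucier B. On welfare approximation and stable pricing. arXiv:1511.02399, 2015.

[4] Agrawal S, Ding Y, Saberi A, Ye Y. Correlation robust stochastic optimization. In *Proc. SODA*, 2010.

[5] Yan Q. Mechanism design via correlation gap. In *Proc. SODA*, 2011.

[6] Chekuri C, Vondrák J, Zenklusen R. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 2014, 43(6).

[7] Balcan M F, Blum A. Approximation algorithms and online mechanisms for item pricing. In *Proc. EC*, 2006.

[8] Balcan M F, Blum A, Mansour Y. Item pricing for revenue maximization. In *Proc. EC*, 2008.

[9] Cheung M, Swamy C. Approximation algorithms for single-minded envy-free profit-maximization problems with limited supply. In *Proc. FOCS*, 2008.

[10] Friggstad Z, Mahboub M. Graph pricing with limited supply. arXiv:1912.05010, 2019.

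[11] Elbassioni K, Fouz M, Swamy C. Approximation algorithms for non-single-minded profit-maximization problems with limited supply. In *Proc. WINE*, 2010.

[12] Harris D G, Srinivasan A. The Moser-Tardos framework with partial resampling. *Journal of the ACM*, 2019, 66(5).

[13] Bansal N, Korula N, Nagarajan V, Srinivasan A. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing*, 2012, 8.

[14] Carr R, Vempala S. Randomized metarounding. *Random Structures and Algorithms*, 2002, 20(3).

[15] Chawla S, Immorlica N, Lucier B. On the limits of black-box reductions in mechanism design. In *Proc. STOC*, 2012.

[16] Briest P. Uniform budgets and the envy-free pricing problem. In *Proc. ICALP*, 2008.

[17] Lee E. Hardness of graph pricing through generalized Max-Dicut. In *Proc. STOC*, 2015.

[18] Mestre J. Greedy in approximation algorithms. In *Proc. ESA*, 2006.

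[19] Moser R A, Tardos G. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 2010, 57(2).

[20] Haeupler B, Saha B, Srinivasan A. New constructive aspects of the Lovász local lemma. *Journal of the ACM*, 2011, 58(6). arXiv:1001.1231.

[21] Badanidiyuru A, Vondrák J. Fast algorithms for maximizing submodular functions. In *Proc. SODA*, 2014.

[22] Chan S O. Approximation resistance from pairwise-independent subgroups. *Journal of the ACM*, 2016, 63(3).

[23] Trevisan L. Parallel approximation algorithms by positive linear programming. *Algorithmica*, 1998, 21(1).
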